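# Strong Eigenvalue Asymptotics for Stein-type Tests of the Discrete Pareto Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit tests for discrete power laws that are built on the probability generating function have weighted chi-square limits. Finding explicit expressions for the weights has been posed as an open problem. We give an explicit formula for the $m$-th weight, including the exact constant, with relative error $O(m^{\varepsilon-1/2})$ for every $\varepsilon>0$. One formula covers both recent Stein-type tests for the discrete Pareto law, the classical generating function test, and the corresponding operators for the Zipf–Mandelbrot and Yule–Simon laws. It does not depend on the estimator. It also sharpens Widom's logarithmic eigenvalue asymptotics for Hankel matrices to an asymptotic equality. As consequences, we obtain the exact order and constant of the error in critical values computed from finitely many eigenvalues, and we count the directions in which the test retains a given local efficiency.

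## 1 Introduction

The discrete Pareto (DPareto, Zeta or Zipf) law $P_\nu$ has probability mass function (pmf) $k^{-\nu}/\zeta(\nu)$, $k\in\mathbb N$, where $\nu>1$. It is the basic model for heavy-tailed counts such as word frequencies and network degrees (Clauset et al., 2009). Bhati, Ebner and Khandelwal (2026) combine a Stein identity with the probability generating function (pgf) and test the fit of this family by

$$\mathfrak K=n\int_0^1\Big(\frac1n\sum_{j=1}^n g_{\widehat\nu_n}(X_j,s)\Big)^2ds,\qquad g_\nu(k,s)=s^{k-1}-1+\Big(\frac k{k+1}\Big)^\nu(1-s^k).$$

Under $P_\nu$, the statistic converges in law to $\sum_m\lambda_mZ_m^2$. Here the $Z_m$ are independent standard normal variables, and $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of a covariance operator $T$.

These eigenvalues determine the critical values and govern the local power. Bhati et al. (2026, Section 7) ask for explicit expressions for them. Ebner and Hlubinka (2025, Remark 2.5) meet the same problem for their test and regard an analytic solution as out of reach. Finitely many eigenvalues can be approximated numerically (Ebner et al., 2025). We prove that, for all $\nu>1$ and $\varepsilon>0$,

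$$\boxed{\;\lambda_m=\frac{2\pi\,4^{\nu+2}}{\zeta(\nu)}\Big(\frac{e^2}{2(\nu+2)m}\Big)^{\nu/2}e^{-\pi\sqrt{2(\nu+2)m}}\,\big(1+O(m^{\varepsilon-1/2})\big).\;}\tag{1}$$

The closest earlier result is due to Widom (1966). He found the leading term of $\log\lambda_m$, which has order $\sqrt m$, for Hankel matrices with entries of power decay; see also Pushnitski and Yafaev (2015). This determines an eigenvalue only up to a factor $e^{o(\sqrt m)}$. In the related problem of best uniform rational approximation of $x^a$, the step from such a logarithmic law to an asymptotic equality was taken by Stahl (2003). We know of no published result of that precision for Widom's matrices or for the covariance operators above. Our theorem contains both.

Several ideas in the proof have earlier sources. Bounding singular values by Blaschke products goes back to Fisher and Micchelli (1980), and geometrically spaced zeros to Newman (1964). Zeros that saturate a lattice occur in Rakhmanov (1996). The exchange of zeros and holes in our lower bound is modelled on the duality of discrete orthogonal polynomials (Borodin, 2002). Here these ideas are combined with an explicit distribution of zeros, in such a way that the upper and lower bounds have the same constant.

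Section 2 puts the covariance operators into a common form, and Section 3 states the main theorem. Section 4 treats critical values and local efficiency. Section 5 lists open questions. All proofs are in Appendix A.

## 2 A common form of the covariance operators

Let $d\in\{0,1\}$, $b>-1$, $c>0$ and $\nu\in\mathbb R$, with $\nu>1$ if $d=1$. Suppose that

$$\kappa=\nu+b+2d>0.$$

We make two assumptions.

**(A1)** The sequences $p$ and $q$ are positive, with $p_k=ck^{-\nu}(1+O(1/k))$ and $q_k=k^{-\nu}(1+O(1/k))$.

**(A2)** The weight $\omega$ is integrable on $(0,1)$, and $s^{2M}\le\omega(s)/(1-s)^b\le s^{-2M}$ for some $M\in\mathbb N$.

Put $r_k=q_{k+1}/q_k$ and define $S:L^2(0,1)\to\ell^2$ by

$$(S\varphi)_k=\sqrt{p_k}\int_0^1\big(s^{k-1}-d\,r_ks^k\big)\sqrt{\omega(s)}\,\varphi(s)\,ds.\tag{2}$$

The $k$-th row has squared norm $O(k^{-1-\kappa})$, so $S$ is Hilbert–Schmidt. We say that an operator is *of type* $(c,\nu,\kappa)$ if its nonzero eigenvalues are those of $\widetilde S\widetilde S^*$, where $\widetilde S-S$ is bounded and has finite rank.

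Three tests of the DPareto law lead to such operators, each with $c=1/\zeta(\nu)$.

(i) *The test $\mathfrak K$ has $\kappa=\nu+2$.* The operator $T$ acts on $L^2(P_\nu)$ with kernel $\int_0^1\psi(j,s)\psi(k,s)\,ds$, where

$$\psi(k,s)=g_\nu(k,s)+\mathbb E[\partial_\nu g_\nu(X,s)]\,\ell(k)$$

and $\ell\in L^2(P_\nu)$ is the influence function of the estimator (Bhati et al., 2026, Theorem 3). With $q_k=k^{-\nu}$, we have $g_\nu(k,s)=s^{k-1}-r_ks^k-(1-r_k)$. So $d=1$, $b=0$, and the perturbation has rank at most two.

(ii) *The test $T_{n,\beta}$ of Ebner and Hlubinka (2025) has $\kappa=\nu+\beta+4$.* It uses the weight $(1-s)^\beta$, $\beta\ge0$, and for $k\ge2$ the functions $(1-s)s^{k-1}\big((k/(k-1))^\nu-s\big)$. Take $d=1$, $b=\beta+2$ and $q_k=(k-1)^{-\nu}$ for $k\ge2$, and absorb the factor $(k/(k-1))^{2\nu}$ into $p_k$.

(iii) *The classical pgf test has $\kappa=\nu$.* It measures the $L^2$ distance between the empirical and the fitted pgf (Rueda and O'Reilly, 1999), possibly with a weight $s^a$, $a\ge0$. Take $d=b=0$ and $\omega(s)=s^{a+2}$.

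In all three cases, centering and parameter estimation contribute only terms of finite rank. The same reductions apply to every pmf satisfying (A1), with Stein operators formed from its consecutive ratios. This includes the Zipf–Mandelbrot and Yule–Simon laws.

## 3 Limiting property of the eigenvalues

**Theorem 1.** *The decreasingly ordered eigenvalues of an operator of type $(c,\nu,\kappa)$ satisfy, for every $\varepsilon>0$,*

$$\lambda_m=2\pi c\,4^{\kappa}\Big(\frac{e^2}{2\kappa m}\Big)^{\nu/2}e^{-\pi\sqrt{2\kappa m}}\,\big(1+O(m^{\varepsilon-1/2})\big).\tag{3}$$

*Equivalently, as $L\to\infty$, the number of eigenvalues above $2\pi ce^{-L}$ is $\mathfrak n(L)+O(L^\varepsilon)$ for every $\varepsilon>0$, where*

$$\mathfrak n(L)=\frac{L_*^2}{2\pi^2\kappa},\qquad L_*=L-\nu\log\frac L\pi+\kappa\log4+\nu.\tag{4}$$

Section 2 now gives the following result.

**Corollary 1.** *Formula (1) holds for every asymptotically linear estimator with square-integrable influence function. For the test $T_{n,\beta}$ and the classical pgf test, (3) holds with $c=1/\zeta(\nu)$ and with $\kappa=\nu+\beta+4$ and $\kappa=\nu$, respectively.*

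The choice $\nu=d=0$, $p_k=1/\Gamma(1+b)$ and $\omega(s)=(-\log s)^b$ gives the strong form of Widom's theorem.

**Corollary 2.** *For $b>0$, the Hankel matrix $\big((j+k+1)^{-1-b}\big)_{j,k\ge0}$ has eigenvalues*

$$\lambda_m=\frac{2\pi\,4^b}{\Gamma(1+b)}\,e^{-\pi\sqrt{2bm}}\,\big(1+O(m^{\varepsilon-1/2})\big).$$

*Remark 1.* Pushnitski and Yafaev (2015, Section 1.2 of the arXiv version) quote Widom's exponent with $1+b$ in place of $b$. The value $b$ agrees with the loss of compactness at $b=0$.

*Remark 2.* The exponent $1/2$ in the error term of Theorem 1 cannot be increased. Removing the largest eigenvalue preserves the type, but it changes $\lambda_m$ by a relative amount of order $m^{-1/2}$ on average over $m$.

## 4 Critical values and local efficiency

To avoid the bootstrap, one can compute critical values from finitely many eigenvalues. Let $c_\alpha$ and $c_{\alpha,m}$ be the $(1-\alpha)$-quantiles of $\sum_{j\ge1}\lambda_jZ_j^2$ and $\sum_{j\le m}\lambda_jZ_j^2$.

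**Corollary 3.** *For an operator of type $(c,\nu,\kappa)$ and fixed $\alpha\in(0,1)$,*

$$c_\alpha-c_{\alpha,m}\sim\frac1\pi\sqrt{\frac{2m}\kappa}\;\lambda_m,$$

*with $\lambda_m$ given by (3). Replacing $\lambda_1,\dots,\lambda_m$ by the Rayleigh–Ritz values of any $m$-dimensional subspace gives an error at least as large.*

Now consider $\mathfrak K$ with the maximum likelihood estimator. A *direction* is a unit vector $f\in L^2(P_\nu)$ that is orthogonal to the functions $1$ and $\log k$. With $p$ the pmf of $P_\nu$, consider alternatives $p_{n,t}$ such that

$$\sqrt n\,\big(\sqrt{p_{n,t}}-\sqrt p\big)\to\tfrac t2f\sqrt p\quad\text{in }\ell^2.$$

Let $t_{\mathfrak K}$ and $t_{\rm NP}$ be the values of $t>0$ at which the level-$\alpha$ test $\mathfrak K$ and the Neyman–Pearson test reach a fixed asymptotic power in $(0,1)$. The limiting Pitman efficiency is $\operatorname{eff}(f)=\lim_{\alpha\to0}t_{\rm NP}^2/t_{\mathfrak K}^2$.

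**Corollary 4.** *We have $\operatorname{eff}(f)=\langle Tf,f\rangle/\lambda_1$. Directions of efficiency one exist, and they are the unit eigenvectors for $\lambda_1$. As $x\downarrow0$, the largest dimension of a space of directions with efficiency above $x$ is*

$$\mathfrak n(L)+O(L^\varepsilon),\qquad L=\log\frac{2\pi}{\zeta(\nu)\lambda_1x},\quad\kappa=\nu+2.$$

The efficiency formula is standard for quadratic tests (Gregory, 1980). It confirms, in this sense, the local optimality expected by Bhati et al. (2026). The new part is the count: only about $\log^2(1/x)/(2\pi^2(\nu+2))$ independent directions retain efficiency $x$.

## 5 Conclusion and Open Problems

Up to a factor tending to one, the eigenvalues of these tests depend only on the tail constant, the tail exponent and the number $\kappa$. Our answer to the eigenvalue problem is asymptotic in $m$. It gives no closed form for the first few eigenvalues, which must still be computed numerically.

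It remains open to find the term of relative order $m^{-1/2}$, which is the first that can depend on the estimator. Another open problem is the analogue of (3) for lognormal and stretched exponential tails.

## A Proofs

We construct a subspace of codimension about $\mathfrak n(L)$ on which $S$ is small, and a subspace of about the same dimension on which $S^*$ is large. Both come from one distribution of zeros on the positive axis.

### A.1 Reductions and notation

A perturbation of rank $j$ shifts the indices of singular values by at most $j$. A bounded shift of $m$ changes the main term of (3) by a factor $1+O(m^{-1/2})$. We may therefore ignore perturbations of finite rank.

The operator $SS^*$ increases with $\omega$. After deleting or inserting $M$ rows, the weights $s^{\pm2M}(1-s)^b$ give the operator (2) with weight $(1-s)^b$ and shifted sequences $p,q$. These sequences satisfy (A1) with the same $c$. Hence we may assume that $\omega(s)=(1-s)^b$.

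Put $x_k=k-\frac12$, $u_k=\log x_k$ and $\mu=b/2+d=(\kappa-\nu)/2$. The map $\varphi\mapsto F(z)=\int_0^1s^{z-1/2}\varphi(s)\,ds$ is unitary from $L^2(0,1)$ onto the Hardy space $H^2$ of the right half-plane, with $\|F\|^2=\frac1{2\pi}\int|F(iy)|^2dy$.

Write $(1-s)^\delta=\sum_n\gamma_n^\delta s^n$, and define fractional differences by

$$(D_\pm^\delta y)_k=\sum_{n\ge0}\gamma_n^\delta\,y_{k\pm n},\qquad\text{with } y_j=0\text{ for }j\le0.$$

Identifying $F$ with the sequence $F(x_k)=O(k^{-1/2})$, we have

$$\frac{(S\varphi)_k}{\sqrt{p_k}}=\begin{cases}(D_+^\mu F)_k,&d=0,\\ r_k(D_+^\mu F)_k+(1-r_k)(D_+^{\mu-1}F)_k,&d=1.\end{cases}\tag{5}$$

For $f\in H^2$, let $\tilde f(u)=e^{u/2}f(e^u)$. This function is analytic for $|\operatorname{Im}u|<\pi/2$ and is $O(\|f\|)$ on every narrower strip. The Mellin–Plancherel formula and $|\Gamma(\frac12+it)|^2=\pi/\cosh\pi t$ give

$$\pi\|f\|^2=\int\cosh(\pi t)\,|\mathcal F\tilde f(t)|^2dt,\tag{6}$$

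where $\mathcal F$ is the unitary Fourier transform.

Fix $0<\varepsilon<1/2$. Let $L$ be large and put $h=L^\varepsilon$. Implied constants never depend on $L$. A quantity is *negligible*, written $O(L^{-\infty})$, if it is $O(L^{-a})$ for every $a$.

### A.2 The distribution of zeros

Let $\varsigma=1$ for the upper bound and $\varsigma=-1$ for the lower bound. Define $\xi=\xi(u)\ge h$ by

$$\kappa u=L-\pi\xi+2\mu\log\xi+\varsigma h/\xi.\tag{7}$$

This is a decreasing function on $(-\infty,V]$, where $\xi(V)=h$ and $\kappa V=L+O(h)$. Differentiation gives $\xi'=-\kappa/\pi+O(1/\xi)$ and $\xi^{(j)}=O(\xi^{-2})$ for $j\ge2$. Put $\xi_0=\xi(h)=L/\pi+O(h)$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,-1]$ and vanishes exactly on $[0,\infty)$. Define

$$\rho(y)=\frac2\pi\arcsin\min\Big(1,\frac{\xi_0}{2y}\Big),\qquad n(v)=\begin{cases}e^v\rho(e^v),&v<h,\\ \xi(v)\chi(v-V)/\pi,&h\le v\le V,\\0,&v>V.\end{cases}$$

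Note that $n(v)\le e^v$. Set

$$\mathcal N(u)=\int_{-\infty}^un(v)\,dv,\qquad N=\mathcal N(\infty),\qquad\theta=\pi\mathcal N,\qquad I=[3h,V-2h].$$

Then $\theta'=\xi$ on $[h,V-1]$. The number $N$ is continuous in $L$, and we use only values of $L$ for which it is an integer.

For a nondecreasing function $\mathcal M$, define the potential

$$U_{\mathcal M}(u)=\int\log\Big|\coth\frac{u-v}2\Big|\,d\mathcal M(v),$$

and write $U=U_{\mathcal N}$.

**Lemma 1.**

*(a) On $I$, $U=\pi\xi/2+O(1/\xi)$ and $U^{(j)}=O(1)$ for $j\ge1$. On $[V-3h,V]$, $U^{(j)}=O(h)$ for $j\ge0$.*

*(b) For $u\le4h$, $U(u)\le L/2+O(h)$. If also $e^u\ge\xi_0/2$, then $U(u)=L/2+O(h)$.*

*(c) $N=\mathfrak n(L)+O(h^2)$.*

*Proof.* (a) The kernel is even and has integral $\pi^2/2$. It decays exponentially at infinity, together with its derivatives. Cut it off smoothly at $|u-v|=h$. The outer part contributes a negligible amount to every derivative of $U$. In the inner part, let the derivatives fall on $n$; this gives the stated bounds.

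For the value of $U$ on $I$, expand $\xi(v)$ at $u$. The linear term integrates to zero. The remainder contributes $O(\xi(u)^{-2})$, because $\xi(u)\le C(1+|u-v|)\xi(v)$.

(b) We use the identities

$$\rho(y)=\frac2\pi\int_0^{\xi_0/2}\frac{\mathbf 1\{y>a\}}{\sqrt{y^2-a^2}}\,da,\qquad\int_a^\infty\log\Big|\frac{x+y}{x-y}\Big|\frac{dy}{\sqrt{y^2-a^2}}=\pi\arcsin\min\Big(1,\frac xa\Big).$$

The second follows by substituting $y=a/\sin t$ and differentiating in $x$. Thus the potential of $\rho(y)\,dy$ is at most $\pi\xi_0/2$, with equality for $x\ge\xi_0/2$. Since $|n(v)-e^v\rho(e^v)|\le C(1+(v-h)_+)$, this potential differs from $U(u)$ by $O(h)$ for $u\le4h$.

(c) The first identity gives

$$\mathcal N(h)=\frac2\pi\int_0^{\xi_0/2}\operatorname{arcosh}(e^h/a)\,da=\frac{\xi_0}\pi\Big(h+1+\log\frac4{\xi_0}\Big)+o(1).$$

Changing variables by (7),

$$N-\mathcal N(h)=\frac1{\pi\kappa}\int_h^{\xi_0}\Big(\pi\xi-2\mu+\frac{\varsigma h}\xi\Big)d\xi+O(h)=\frac{\xi_0}{\pi\kappa}\Big(\frac{\pi\xi_0}2-2\mu\Big)+O(h^2).$$

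Add these, and use (7) at $u=h$ together with $\kappa-2\mu=\nu$. This yields

$$N=\frac{\xi_0}{\pi\kappa}\Big(L_*-\frac{\pi\xi_0}2\Big)+O(h^2)=\frac{L_*^2-(L_*-\pi\xi_0)^2}{2\pi^2\kappa}+O(h^2).$$

Finally, $L_*-\pi\xi_0=O(h)$. ∎

### A.3 Blaschke products

Let $\mathcal M$ be absolutely continuous and nondecreasing from $0$ to an integer, and strictly increasing while it lies between these values. Define $y_j$ by $\mathcal M(\log y_j)=j-\frac12$, and put

$$B_{\mathcal M}(z)=\prod_{j=1}^{\mathcal M(\infty)}\frac{z-y_j}{z+y_j}.$$

Multiplication by such a product is an isometry of $H^2$. Its range has codimension equal to the degree.

**Lemma 2.**

*(a) If $\mathcal M'(v)\le e^v$, then $|B_{\mathcal M}(x)|\le(2+x)^Ce^{-U_{\mathcal M}(\log x)}$ for $x\ge\frac12$. If $\mathcal M(v)=\min(e^v,X)$ with $X\in\mathbb N$, then the zeros are $x_1,\dots,x_X$, and $|B_{\mathcal M}'(x_k)|\ge(2+x_k)^{-C}e^{-U_{\mathcal M}(u_k)}$ for $k\le X$.*

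*(b) Suppose that $\mathcal M$ is smooth on an interval $\mathcal J$, with $\mathcal M'\ge h/\pi$ and $\mathcal M^{(j)}=O(\mathcal M')$ for each $j\ge1$. At points of $\mathcal J$ at distance at least $h$ from its ends,*

$$B_{\mathcal M}(e^u)=\pm2\cos(\pi\mathcal M(u))\,e^{-U_{\mathcal M}(u)+E(u)},$$

*where the sign is constant, and $E$ and all its derivatives are negligible.*

*Proof.* (a) The function $k_x(y)=\log\big(\max(|x-y|,\frac12)/(x+y)\big)$ has total variation $O(\log(2+x))$. The counting function of the zeros differs from $\mathcal M$ by at most $\frac12$. The truncation at $\frac12$ changes the potential by $O(1)$, since the density in $y$ is at most one. Integration by parts therefore gives

$$\sum_jk_x(y_j)=-U_{\mathcal M}(\log x)+O(\log(2+x)).$$

The left side is at least $\log|B_{\mathcal M}(x)|$. In the lattice case it equals $\log|B'_{\mathcal M}(x_k)|-\log2$ at $x=x_k$.

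(b) Let $W(t)=\lfloor t+\frac12\rfloor-t$. Away from the zeros, integration by parts and the Fourier series of $W$ give, respectively,

$$\log|B_{\mathcal M}(e^u)|+U_{\mathcal M}(u)=\mathrm{p.v.}\!\int\frac{W(\mathcal M(v))}{\sinh(u-v)}\,dv,\qquad\log|2\cos\pi t_0|=\mathrm{p.v.}\!\int\frac{W(t)}{t_0-t}\,dt.$$

Fix a smooth cutoff $\chi_0$ that is supported in $(-\frac12,\frac12)$ and equals $1$ near $0$. Subtracting the two formulas at $t_0=\mathcal M(u)$, we get

$$E(u)=\int W(\mathcal M(v))R_1(u,v)\,dv-\int W(t)R_2(u,t)\,dt,$$

$$R_1=\frac1{\sinh(u-v)}-\frac{\chi_0(u-v)\mathcal M'(v)}{\mathcal M(u)-\mathcal M(v)},\qquad R_2=\frac{1-\chi_0(u-\mathcal M^{-1}(t))}{\mathcal M(u)-t}.$$

The cutoff term in $R_2$ is read as zero for $t\notin\mathcal M(\mathcal J)$. Since

$$\frac{\mathcal M'(v)}{\mathcal M(u)-\mathcal M(v)}=\frac1{u-v}-\partial_v\log\int_0^1\mathcal M'(v+s(u-v))\,ds,$$

the function $R_1$ is smooth, and it and all its derivatives are $O(e^{-|u-v|})$. The function $R_2$ vanishes for $|t-\mathcal M(u)|\le\mathcal M'(u)/C$, and $\partial_t^i\partial_u^jR_2=O(|t-\mathcal M(u)|^{-1-i})$.

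Now $W$ has bounded periodic primitives of all orders. Each integration by parts, over $\mathcal J$ in the first integral and over $\mathbb R$ in the second, gains a factor $O(1/h)$. The boundary terms and the complement of $\mathcal J$ contribute $O(e^{-h})$. So $E$ and its derivatives are negligible. The sign is constant because $B_{\mathcal M}(e^u)$ and $\cos\pi\mathcal M(u)$ have the same simple zeros. ∎

### A.4 Oscillating sequences

Fix $0<\eta<\kappa/4$, with $\eta<(\nu-1)/2$ if $d=1$. Define

$$\varpi(u)=\min\big(1,e^{-\eta(u-V)}\big),\qquad f^*(u)=\sup_{v\in\mathbb R,\,|t|\le1}e^{-\eta|v-u|}\,|\tilde f(v+it)|.$$

By Cauchy's estimates, every derivative of $\tilde f$ is $O(f^*(u))$ at bounded distance from $u$. Moreover,

$$f^*(v)\le e^{\eta|u-v|}f^*(u),\qquad\varpi(v)\le e^{\eta|u-v|}\varpi(u).\tag{8}$$

We suppress the two end regions at a cost of $O(h^2)$ dimensions. Let $K$ be a large constant, to be chosen in A.5, and put

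$$\Omega=[-1,4h]\cup[V-3h,V+Kh].$$

Let $B_\Omega$ be the Blaschke product with a zero of order $\lceil CKh\rceil$ at $e^j$ for every integer $j$ within distance $2$ of $\Omega$. Its degree is $O(h^2)$.

For a suitable absolute constant $C$, we have $|B_\Omega(e^{v+it})|\le e^{-Kh}$ whenever $\operatorname{dist}(v,\Omega)\le1$ and $|t|\le1$. Hence every $f\in B_\Omega H^2$ of norm one satisfies

$$\tilde f^{(j)}=O(e^{-Kh})\ \text{ on }\Omega,\qquad f^*=O(L^{-\infty})\ \text{ within distance }1\text{ of }\partial I.\tag{9}$$

In what follows, $f$ ranges over a subspace of $B_\Omega H^2$, and estimates are stated for $\|f\|=1$.

**Lemma 3.** *Fix real numbers $\delta,\sigma,\beta,\tau$. There is an integer $J=J(\delta)$ with the following property. Let $y_k=x_k^\sigma Y(u_k)$ with*

$$Y=A\cos(\theta+\tau)\tilde f+R.$$

*Suppose that $A$ is smooth, independent of $f$ and supported in $I$, with $A^{(j)}=O(\xi^\beta)$ for each $j\ge0$. Suppose that $R$ is linear in $f$, with $R^{(j)}=O(e^{-h}\varpi^2)$ for $j\le J$. For $D_+$, assume $\delta>-\frac12$ and $\sup_kk^{1/2}|y_k|<\infty$. For $D_-$, assume that $y$ has finite support.*

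*Then, for $f$ in a further subspace of codimension $O(1)$,*

$$(D_\pm^\delta y)_k=x_k^{\sigma-\delta}\Big\{\mathbf 1_I\Big[\xi^\delta A\cos\Big(\theta+\tau\mp\frac{\pi\delta}2\Big)\tilde f+O(\xi^{\beta+\delta-1}f^*)\Big]+O(L^{-\infty})\varpi\Big\}(u_k).$$

*Proof.* Split the sum over $j=k\pm n$ by the cutoff $\chi_0(u_j-u_k)$.

*The part near the diagonal.* Choose an integer $l\ge0$ with $a=l-\delta\ge2$. For smooth $\Psi$ supported in a fixed interval and for $x\ge\frac12$,

$$x^\delta\sum_{n\ge0}\gamma_n^\delta\,\Psi(n/x)=\frac{(-1)^l}{\Gamma(a)}\int_0^\infty t^{a-1}\Psi^{(l)}(t)\,dt+O\big(x^{-1}\|\Psi\|_{C^{l+1}}\big).\tag{10}$$

To see this, sum by parts $l$ times, insert $\gamma_n^{-a}=n^{a-1}/\Gamma(a)+O((n+1)^{a-2})$, and compare the Riemann sum with its integral. Set $J=l+1$, and apply (10) with $x=x_k$ and

$$\Psi(t)=\chi_0(\log(1\pm t))\,(1\pm t)^\sigma\,Y(u_k+\log(1\pm t)).$$

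The term $R$ contributes $O(e^{-h}\varpi(u_k))$.

The oscillating term contributes only if $\operatorname{dist}(u_k,I)\le\frac12$, and then the error in (10) is negligible. Its phase is $\theta(u_k)+\tau\pm\xi(u_k)\vartheta(t)$, where $\vartheta(0)=0$, $\vartheta'(0)=1$, $\vartheta'\asymp1$, and each derivative of $\vartheta$ is bounded. Write the cosine as a sum of two exponentials and take $\vartheta$ as the variable of integration. Then apply the endpoint formula

$$\int_0^\infty t^{a-1}e^{\pm i\xi t}G(t)\,dt=\Gamma(a)(\mp i\xi)^{-a}\big(G(0)+O(1/\xi)\big).$$

This holds for smooth $G$ with fixed compact support, with an error controlled by finitely many derivatives of $G$ (Erdélyi, 1956, Section 2.8). The result is the square bracket in the statement. For $u_k\notin I$ it is negligible, by (9).

*The remaining part.* Extend $\gamma_n^\delta$, $n\ge1$, to a smooth function $\gamma(t)$ on $[0,\infty)$ with $\gamma^{(i)}(t)=O((1+t)^{-1-\delta-i})$. For large $t$, use $\Gamma(t-\delta)/(\Gamma(-\delta)\Gamma(t+1))$. The remaining sum is $\sum_jG_0(x_k,x_j)y_j$, with the smooth kernel

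$$G_0(x,x')=\big(1-\chi_0(\log(x'/x))\big)\,\gamma(|x'-x|)\,\mathbf 1\{\pm(x'-x)>0\}.$$

For an integer $l\ge0$, let

$$G_l=G_0-\sum_{i<l}\frac{(-x)^i}{i!}\gamma^{(i)}(x')\quad\text{for }D_+,\qquad G_l=G_0-\sum_{i<l}\frac{(-x')^i}{i!}\gamma^{(i)}(x)\quad\text{for }D_-.$$

We may replace $G_0$ by $G_l$ after imposing $l$ linear conditions on $f$. These are $\sum_j\gamma^{(i)}(x_j)y_j=0$ in the first case and $\sum_jx_j^iy_j=0$ in the second, for $i<l$.

Given a real number $t$, take $l=\max(0,\lceil t\rceil)$. Taylor's formula gives, for all $x,x'\ge\frac12$,

$$G_l=O\big(x'^{-1-\delta}(x/x')^t\big)\quad\text{for }D_+,\qquad G_l=O\big(x^{-1-\delta}(x'/x)^t\big)\quad\text{for }D_-.$$

The same bounds hold after applying powers of $x'\partial_{x'}$. So, for each $t'\in\{0,\eta\}$, there is an $l$ such that

$$(x'\partial_{x'})^iG_l=O\big(x^{\sigma-\delta}\,x'^{-\sigma-1}(x'/x)^{t'}\big),\qquad i\ge0.$$

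Use $t'=0$ when $u_k\le V$, and $t'=\eta$ otherwise.

Taking absolute values, the term $R$ contributes $O(Le^{-h})x_k^{\sigma-\delta}\varpi(u_k)$. For the oscillating term, replace the sum by an integral over $I$, where the mesh of the $u_j$ is $O(e^{-3h})$. Then integrate by parts repeatedly, using $\theta'=\xi\ge h$. The discretization error and the integral are both $O(L^{-\infty})x_k^{\sigma-\delta}\varpi(u_k)$. ∎

The next lemma produces the exact constant. The term $\varsigma h/\xi$ in (7) was included to absorb its error terms.

**Lemma 4.** *Suppose that a sequence $w$ satisfies, for some constant $\tau$,*

$$x_k^{1/2}|w_k|\le\Big\{\mathbf 1_I\Big[e^{-h/(2\xi)}\,|\cos(\theta+\tau)\tilde f|+Cf^*/\xi\Big]+O(L^{-\infty})\varpi\Big\}(u_k).\tag{11}$$

*Then $\sum_k|w_k|^2\le\pi/2+O(L^{-\infty})$.*

*Proof.* We have $\sum_k\varpi(u_k)^2/x_k=O(L)$. The square bracket is bounded and has Lipschitz constant $O(L)$. Up to a negligible error, the sum is therefore at most the integral over $I$ of the squared bracket.

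Write $2\cos^2(\theta+\tau)=1+\cos(2\theta+2\tau)$, and integrate the oscillating term by parts once. The boundary terms are negligible by (9). This gives the bound

$$\frac12\int_Ie^{-h/\xi}|\tilde f|^2+C'\int_I\frac{(f^*)^2}{\xi}+O(L^{-\infty}).\tag{12}$$

Integration along segments shows that $f^*\le|\tilde f|+f^\#$, where

$$f^\#(u)=C\sup_{v\in\mathbb R,\,|t|\le1}e^{-\eta|v-u|/2}|\tilde f'(v+it)|.$$

By the mean value inequality, Plancherel's theorem and (6),

$$\int(f^\#)^2\le C\iint_{|t|\le5/4}|\tilde f'(v+it)|^2\,dv\,dt\le C''\Big(\pi-\int|\tilde f|^2\Big).$$

The last step uses $t^2\cosh(5t/2)\le C(\cosh\pi t-1)$.

Since $\xi\ge h\to\infty$, for large $L$ we have $e^{-h/\xi}+4C'/\xi\le1$ and $2C'C''/\xi\le\frac12$. Hence (12) is at most

$$\frac12\int|\tilde f|^2+\frac12\Big(\pi-\int|\tilde f|^2\Big)+O(L^{-\infty}).\qquad∎$$

### A.5 Proof of Theorem 1

Let $0\le\chi_I\le1$ be a smooth cutoff that is supported in $I$, has bounded derivatives, and equals $1$ at the points of $I$ at distance at least $1$ from $\partial I$.

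We will use the following observation twice. Values of size $e^{O(h)-Kh}$ at the nodes $u_k\le3h+1$ can be interpolated, linearly in the data, by disjoint bumps of width $e^{-4h}$. For large $K$, the interpolant satisfies the condition on $R$ in Lemma 3. None of the exponents $O(h)$ below depends on $K$.

**Upper bound ($\varsigma=1$).** Let $F=B_{\mathcal N}f$ with $f\in B_\Omega H^2$ and $\|f\|=1$. Let $\varphi\in L^2(0,1)$ correspond to $F$, so that $\|\varphi\|=1$. Put

$$y_k=\tfrac12e^{L/2}F(x_k),\qquad\sigma=\frac{\kappa-1}2.$$

Then $x_k^{-\sigma}y_k$ is the value at $u_k$ of $\frac12e^{(L-\kappa u)/2}\tilde F(u)$. Split this function into its product with $\chi_I$, a left remainder and a right remainder.

By Lemma 2(b) with $\mathcal J=[h,V-1]$, the first part is $A\cos\theta\,\tilde f$, where $A=\pm\chi_Ie^{(L-\kappa u)/2-U+E}$. Lemma 1(a) and (7) give

$$|A|\le\xi^{-\mu}e^{-h/(2\xi)}\big(1+O(1/\xi)\big),\qquad A^{(j)}=O(\xi^{-\mu}).$$

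On the left, $\mathcal N(\log x)=x$ for $x\le\xi_0/2$. So $B_{\mathcal N}$ vanishes at every $x_k\le\xi_0/2$. At the other nodes with $u_k\le3h+1$, Lemmas 1(b) and 2(a) give $|B_{\mathcal N}(x_k)|\le e^{-L/2+O(h)}$. By (9), the interpolation above applies.

On the right, $e^{(L-\kappa u)/2}=e^{O(h)-\kappa(u-V)/2}$. Since $F\in B_\Omega H^2$, the derivatives of $\tilde F$ are $O(e^{-Kh})$ up to $V+Kh$, and they are $O(1)$ beyond. As $2\eta<\kappa/2$, this remainder also satisfies the condition on $R$ when $K$ is large.

Apply Lemma 3 to $D_+^\mu y$ and, if $d=1$, to $D_+^{\mu-1}y$. Insert the results in (5), and use $r_k=1+O(1/k)$ and $\sigma-\mu-\nu/2=-\frac12$. It follows that $e^{L/2}S\varphi/(2\sqrt c)$ satisfies (11). By Lemma 4,

$$\|S\varphi\|^2\le2\pi ce^{-L}\big(1+O(L^{-\infty})\big)\|\varphi\|^2$$

on a subspace of codimension at most $N+O(h^2)$. The min–max principle gives

$$\lambda_m\le2\pi ce^{-L}\big(1+O(L^{-\infty})\big)\qquad\text{for }m\ge N+Ch^2.\tag{13}$$

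**Lower bound ($\varsigma=-1$).** Put

$$X=\lceil e^{3V}\rceil,\qquad\mathcal M_1(v)=\min(e^v,X),\qquad\mathcal M_2=\mathcal M_1-\mathcal N,\qquad B_i=B_{\mathcal M_i}.$$

The zeros of $B_1$ are $x_1,\dots,x_X$. Denote the zeros of $B_2$, which are the holes, by $t_1,\dots,t_{X-N}$. The functions

$$f(z)=\Pi(z)\,\frac{\prod_j(z+t_j)}{\prod_{k\le X}(z+x_k)},\qquad\Pi\text{ a polynomial of degree less than }N,$$

form an $N$-dimensional subspace of $H^2$. For such $f$, partial fractions give

$$\frac{B_2(z)}{B_1(z)}f(z)=\sum_{k\le X}\frac{a_k}{z-x_k},\qquad a_k=\phi_kf(x_k),\qquad\phi_k=\frac{B_2(x_k)}{B_1'(x_k)}.$$

The polynomial $a(s)=\sum_ka_ks^{k-1}$ corresponds to $\sum_ka_k/(z+x_k)\in H^2$. Since $|B_2/B_1|=1$ on the imaginary axis, we obtain the exact identity

$$\|a\|_{L^2(0,1)}=\|f\|.\tag{14}$$

Now restrict $f$ to $B_\Omega H^2$, which costs $O(h^2)$ dimensions. We will solve $S^*w=a$ and bound $\|w\|$.

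*The residues.* We have $U_{\mathcal M_1}-U_{\mathcal M_2}=U$. For $u_k\le3h+1$, Lemmas 1(b) and 2(a) give $|\phi_k|\le e^{L/2+O(h)}$. For $u_k\ge V$, the number $\mathcal M_2(u_k)=x_k-N$ is a half-integer, so $\phi_k=0$.

For $2h\le u_k\le2V$, apply Lemma 2(b) to both products with $\mathcal J=[h,3V]$. Since $\cos(\pi x_k-\theta)=\sin(\pi x_k)\sin\theta$, we get

$$\phi_k=\pm\frac1\pi\big(e^{U+E}\sin\theta\big)(u_k).$$

The sign does not depend on $k$, and $E$ is negligible together with its derivatives.

Put $y_k=\pi e^{-L/2}a_k$ and $\sigma=-(\kappa+1)/2$. Then $y$ has the form required in Lemma 3, with $\tau=-\pi/2$ and $A=\pm\chi_Ie^{(\kappa u-L)/2+U+E}$. Indeed, Lemma 1(a) and (7) give

$$|A|\le\xi^{\mu}e^{-h/(2\xi)}\big(1+O(1/\xi)\big),\qquad A^{(j)}=O(\xi^{\mu}).$$

The left remainder is interpolated as before. The right remainder is smooth and vanishes beyond $V$. Its derivatives are at most $e^{O(h)-Kh}$, by Lemma 1(a) and (9).

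*The case $d=0$.* Let $w_k=(D_-^{-\mu}a)_k/\sqrt{p_k}$. By Lemma 3 and $\sigma+\mu+\nu/2=-\frac12$, the sequence $\pi\sqrt c\,e^{-L/2}w$ satisfies (11). Comparing power series gives $S^*w=a$.

*The case $d=1$.* Put $a^{(i)}=D_-^{-b/2-i}a$ for $i=0,1,2$, and define

$$w_k=\frac{q_k}{\sqrt{p_k}}\sum_{j\le k}\frac{a_j^{(0)}}{q_j}.$$

Then $\sum_k\sqrt{p_k}\,w_k(s^{k-1}-r_ks^k)=(1-s)^{-b/2}a(s)$ as power series. So $S^*w=a$, provided that $w\in\ell^2$. Lemma 3 gives

$$e^{-L/2}a_k^{(i)}=x_k^{\,i-(\nu+3)/2}\big\{\mathbf 1_I\,O(\xi^{1-i}f^*)+O(L^{-\infty})\varpi\big\}(u_k).\tag{15}$$

It also shows that the sequence $\pi e^{-L/2}x_k^{\nu/2}a_k^{(1)}$ satisfies (11).

Use $1/q_j=j^\nu+O(j^{\nu-1})$ and $a_j^{(i)}=a_j^{(i+1)}-a_{j-1}^{(i+1)}$. Two summations by parts give

$$\sqrt{p_k}\,w_k=q_kk^\nu a_k^{(1)}+O\Big(\frac{|a_{k-1}^{(2)}|}k+k^{-\nu}\sum_{j\le k}\big(j^{\nu-2}|a_j^{(2)}|+j^{\nu-1}|a_j^{(0)}|\big)\Big).$$

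By (15), and since $\xi(u_j)^2\le j$ for $u_j\in I$, the $j$-th summand is

$$e^{L/2}j^{(\nu-3)/2}\big\{\mathbf 1_I\,O(f^*/\xi)+O(L^{-\infty})\varpi\big\}(u_j).$$

Sum this using (8), the monotonicity of $\xi$, and $\eta<(\nu-1)/2$. When $u_k$ lies to the right of $I$, use also that $f^*$ is negligible at the right end of $I$. The whole error term is then

$$e^{L/2}k^{-(\nu+1)/2}\big\{\mathbf 1_I\,O(f^*/\xi)+O(L^{-\infty})\varpi\big\}(u_k).$$

So $\pi\sqrt c\,e^{-L/2}w$ satisfies (11) in this case too.

In both cases, Lemma 4 and (14) give $w\in\ell^2$ and

$$\|w\|^2\le\frac{e^L}{2\pi c}\big(1+O(L^{-\infty})\big)\,\|S^*w\|^2.$$

The linear map $f\mapsto w$ is injective by (14), and it is defined on a space of dimension at least $N-O(h^2)$. Therefore

$$\lambda_m\ge2\pi ce^{-L}\big(1-O(L^{-\infty})\big)\qquad\text{for }m\le N-Ch^2.\tag{16}$$

**Conclusion.** Let $m$ be large. For each sign $\varsigma$, continuity lets us choose $L$ with $N=m-\varsigma\lceil C_1m^\varepsilon\rceil$. Lemma 1(c) shows that $h^2\sim(2\pi^2\kappa m)^\varepsilon$. So (13) and (16) apply to $m$ once the constant $C_1$ is large enough.

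For both choices of $L$, Lemma 1(c) also gives

$$L_*=\pi\sqrt{2\kappa m}+O(m^{\varepsilon-1/2}),\qquad L/\pi=\sqrt{2\kappa m}+O(\log m).$$

Substituting these in $e^{-L}=4^\kappa e^\nu(L/\pi)^{-\nu}e^{-L_*}$ proves (3). Inverting (3) gives the counting formula. ∎

### A.6 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Let $H$ and $H_m$ be the distribution functions of the full and the truncated sum. The omitted part has mean $\Sigma_m=\sum_{j>m}\lambda_j$ and variance $O(\lambda_m\Sigma_m)$.

For $m\ge5$, the characteristic function of $H_m$ is $O((1+|t|)^{-5/2})$ uniformly in $m$. So $H_m''$ is uniformly bounded, and Taylor's formula gives

$$H(c_{\alpha,m}+\Sigma_m)=1-\alpha+O(\lambda_m\Sigma_m).$$

Since $H$ has a continuous positive density on $(0,\infty)$, we get $c_\alpha-c_{\alpha,m}\sim\Sigma_m$. Summing (3) gives $\Sigma_m\sim\pi^{-1}\sqrt{2m/\kappa}\,\lambda_m$. The last claim holds because Rayleigh–Ritz values never exceed the corresponding eigenvalues. ∎

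*Proof of Corollary 4.* Let $e_m$ be orthonormal eigenvectors of $T$. Apply Le Cam's third lemma to the linearization in the proof of Theorem 3 of Bhati et al. (2026). Under $p_{n,t}$, it gives

$$\mathfrak K\xrightarrow{d}\sum_m\lambda_m\big(Z_m+t\langle f,e_m\rangle\big)^2.$$

The square root of this limit is $t\langle Tf,f\rangle^{1/2}+O_{\mathbb P}(1)$, uniformly in $t$.

The null limit dominates $\lambda_1Z_1^2$, and its moment generating function is finite below $1/(2\lambda_1)$. Hence $c_\alpha\sim2\lambda_1\log(1/\alpha)$ as $\alpha\to0$. The Neyman–Pearson test has $t_{\rm NP}^2\sim2\log(1/\alpha)$. This proves the efficiency formula.

For the maximum likelihood estimator, differentiating the Stein identity in $\nu$ shows that $\psi(\cdot,s)$ is $g_\nu(\cdot,s)$ minus its projection on the score. So every $e_m$ is orthogonal to $1$ and $\log k$, and is therefore a direction. By the min–max principle, the largest dimension in question is $\#\{m:\lambda_m>x\lambda_1\}$. Theorem 1 evaluates this number. ∎
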